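# Beyond the Limit: Logarithmic Exploration Can Cost Q-Learning a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed exploration (Parisi, Kazemipour and Bowling, 2024) sends the agent to its least-visited state-action pair whenever that pair's count falls behind $\log t$, and acts greedily otherwise. With Q-Learning it converges, even if rewards are only sometimes observable. But how long does this take? Fix the discount $\gamma$ and let $H\approx\log(1/\varepsilon)/\log(1/\gamma)$. We show that, from a zero-initialized Q-function, settling on an $\varepsilon$-optimal policy can take a tower of exponentials of height about $H$.

With polynomially decaying count-based learning rates, this holds for *every* strategy that takes polylogarithmically many non-greedy steps and visits each pair polylogarithmically often. The instance is a monitored MDP with two actions and $O(H)$ states. With learning rate 1 and shortest-path navigation, it holds for directed exploration in a deterministic, fully observable MDP of diameter 2. An upper bound for deterministic rewards matches the height to leading order. Finally, we show that counting and learning only from visits to the current goal removes the tower under the same exploration budget.

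## 1 Introduction

An agent that cannot always observe its rewards may have to take actions it knows to be bad in order to learn. Parisi, Kazemipour and Bowling [1] handle this by separating exploration from exploitation. A goal-conditioned policy keeps every visitation count near or above $\log t/\bar\beta$, and all remaining steps are greedy. They prove that only $O(\log t)$ of the first $t$ steps are spent exploring, in expectation, and conclude that Q-Learning converges. No rate is given. Since each pair is visited about $\log t$ times, one might expect the usual polynomial bounds with one exponential on top.

The following example shows why this expectation is wrong. A corridor has coins at its end, and collecting one sends the agent back to the start. In each cell the agent can $\texttt{STEP}$ one cell for free, or $\texttt{SKIP}$ two cells and pay a toll. Always stepping is optimal.

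Suppose the value of the coins has just propagated back to cell $k$. Skipping from $k+2$ to $k$ now looks better than stepping to $k+1$, whose value is still low. The agent therefore abandons a $\texttt{STEP}$ that it has taken on almost every lap so far. Later the value of cell $k+1$ rises, but the abandoned pair has a huge count $N$. It is far from least-visited and its learning rate is tiny, so it is corrected only when $\log t$ is a power of $N$. In the meantime, exploitation inflates the count of the $\texttt{STEP}$ at cell $k+4$, which is abandoned in its turn.

*What is the best finite-time guarantee that logarithmic exploration can give to Q-Learning?* We answer this question for deterministic rewards and zero initialization, with $\gamma$ fixed and $\varepsilon\to0$.

- With polynomially decaying count-based rates, every logarithmic strategy can need a tower whose height is any fixed fraction of $H$ below 1 (Theorem 1). This covers the algorithm of [1] with learned successor functions and fixed $\epsilon$-greedy noise (Corollary 1).
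- With rate 1 and shortest-path navigation, directed exploration can need height $H-O(\log H)$ under full observability. If the threshold is $t^\theta$ with $\theta<1$ and one reward is randomly hidden, it can still need doubly exponential time (Theorem 2).
- Height $(1+o(1))H$ suffices on instances of polynomial size, for rates $N^{-\omega}$ and, under deterministic transitions, for rate 1 (Theorem 3).
- Counting and learning only from goal visits reduces the tower to one exponential, and the double exponential to a polynomial (Theorem 4).

## 2 Problem Formulation

We consider finite MDPs with states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in[1/2,1)$. A monitored MDP (Mon-MDP) [2] adds a monitor that either shows the environment reward or hides it. States and actions are then joint ones, and the monitor may add a reward of its own, which is always observed.

Throughout, both rewards are deterministic and their absolute values sum to at most 2. Each environment reward is shown, at some joint pair, with probability at least $p>0$ independently of the past. Our lower bounds need at most a cost-free monitor with one state and one action that hides certain reward values at random, like the random monitor of [1].

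The agent uses Q-Learning [3] with a reward model, as in [1]:

$$\widehat Q(s_t,a_t)\leftarrow(1-\alpha)\,\widehat Q(s_t,a_t)+\alpha\Big(\hat r(s_t,a_t)+\gamma\max_a\widehat Q(s_{t+1},a)\Big).\tag{1}$$

The model of an environment reward is 0 until that reward is first shown, and exact from that step on. The table $\widehat Q$ starts at 0.

Let $N_t(s,a)$ count the executions of $(s,a)$ before step $t$, and let $m_t=\min_{s,a}N_t(s,a)$. In a learning rate such as $\alpha=N^{-\omega}$, the symbol $N$ is the count of the updated pair including the current step. We often use one elementary fact. If $1/N\le\alpha\le1$, then while a count grows from $N'$ to $N''$, the old value keeps weight

$$\prod(1-\alpha)\le N'/N''.\tag{2}$$

The *loss* of a policy $\pi$ is $\|V^*-V^\pi\|_\infty$. Let $T_\varepsilon$ be the last time at which some policy greedy for $\widehat Q_t$ has loss above $\varepsilon$. For $\varepsilon\le1/2$, set

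$$H=\left\lfloor\frac{\log(1/(2\varepsilon))}{\log(1/\gamma)}\right\rfloor,\qquad \mathrm{tow}(0)=1,\qquad \mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}.$$

We write $\log^*x$ for the least $k$ with $\mathrm{tow}(k)\ge x$.

### 2.1 Directed and Logarithmic Exploration

We state the algorithm of [1] with a general increasing deadline $g$. The original has $g(m)=e^{\bar\beta m}$. A threshold $t^\theta$ corresponds to $g(m)=m^{1/\theta}$.

> **Algorithm 1 (directed exploration [1]).** The *goal* is the pair of least count, with ties broken by a fixed order. If $m_t=0$ or $t>g(m_t)$, take one step of the goal-conditioned policy $\rho$ (a *$\rho$-step*). Otherwise, take an action maximizing $\widehat Q_t(s_t,\cdot)$.

We say that $\rho$ has *goal-relative diameter* at most $D$ if, after any history, it executes the goal within $D$ steps in expectation. This allows $\rho$ to be learned.

Our main lower bound uses only two properties of the algorithm. Call a step *greedy* if $m_t\ge1$ and its action maximizes $\widehat Q_t(s_t,\cdot)$, and *exploratory* otherwise.

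**Definition 1.** A run is *$(C,z)$-logarithmic* if, for every real $x\ge z$:

- **(L1)** at most $x^C$ of the steps with $\log t\le x$ are exploratory;
- **(L2)** $m_t\ge x$ whenever $\log t\ge x^C$.

**Lemma 1.** *Let $g(m)=e^{\bar\beta m}$ and let $\rho$ have goal-relative diameter at most $D$. There is $z_1=z_1(\bar\beta)$ such that, for $z\ge z_1|\mathcal S||\mathcal A|D/\delta$, the run of Algorithm 1 is $(3,z)$-logarithmic with probability at least $1-\delta$.*

*Proof.* Let $Z(x)$ count the $\rho$-steps with $m_t<x$. A goal is kept until it is executed, and each pair is a goal at most once per value of $m_t$. As in [1], this gives $\mathbb E Z(x)\le|\mathcal S||\mathcal A|Dx$ for integer $x$.

Put $x_0=8|\mathcal S||\mathcal A|D/\delta$. By Markov's inequality, with probability at least $1-\delta$ we have $Z(2^i)\le4^i/4$ for all $2^i\ge x_0$. Hence $Z(x)\le x^2$ for all $x\ge x_0$.

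A $\rho$-step with $\log t\le x$ has $m_t<x/\bar\beta$, so there are at most $(x/\bar\beta)^2\le x^3$ of them. If $m_t<x$ and $\log t\ge x^3$, then every step in $(e^{\bar\beta x},t]$ is counted by $Z(x)$. This contradicts $Z(x)\le x^2$ when $z_1$ is large. ∎

### 2.2 Related Work

**Mon-MDPs.** Kazemipour et al. [4] point out that the guarantee of [1] is only asymptotic. They prove a polynomial sample bound for a different, model-based algorithm, and show that a dependence on $1/p$ is needed. Yang et al. [5] refine goal selection by successor values. Neither gives a convergence time for Algorithm 1.

**Rates for Q-Learning.** Szepesvári [6] and Even-Dar and Mansour [7] show that the rate $1/N$ can cost time exponential in $1/(1-\gamma)$. The latter also prove polynomial bounds for $N^{-\omega}$, $1/2<\omega<1$, under a bounded covering time. Sharper results for fixed sampling schemes include [8, 9]. Policies that depend on $\widehat Q$ are analyzed in [10, 11], with exploration that is persistent or decays polynomially. Koenig and Simmons [12] show that undirected exploration can need exponential time to reach a goal. The lower bounds in these works are polynomial or singly exponential. In our instances every pair is easy to reach, and the delay is caused by exploitation.

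**Ideas we build on.** That an abandoned action keeps its low estimate is the hot stove effect of Denrell and March [13]. A chain in which delays compound from state to state appears in the doubly exponential lower bound of Li et al. [14] for softmax policy gradient. We specify rewards through a potential, as in [15]. Our upper bounds follow the asynchronous contraction arguments of [7, 16]. The remedy in Section 4.1 is close to recency-based exploration [17] and to the deterministic exploration schedules of [18].

## 3 Stale Values Build a Tower

Both constructions share one template. Each state $j$, called a *cell*, has a height $h(j)\in\{1,\dots,n\}$. All successors of a pair $(j,a)$ have the same height $h'$. The pair has a *nominal level* $u(j,a)\in[-1,1]$ and reward

$$r(j,a)=\gamma^{h(j)}u(j,a)-\gamma^{1+h'}.$$

Define the *levels* $q(j,a)=\widehat Q(j,a)/\gamma^{h(j)}$ and $v(j)=\max_aq(j,a)$. When the successor is $j'$, update (1) moves $q(j,a)$ toward the *target*

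$$\begin{cases}u(j,a)-\gamma^{1+h'-h(j)}\,\big(1-v(j')\big)&\text{if the reward has been shown,}\\ \gamma^{1+h'-h(j)}\,v(j')&\text{otherwise.}\end{cases}\tag{3}$$

The action $\texttt{STEP}$ is always of one of two kinds:

- It descends one height with $u=1$. Its reward is then 0 and its target is $v(j')$.
- It collects a *coin* and moves to height $n$, with $u-\gamma^{1+n-h(j)}>3/4$.

Only coins are ever hidden, and all other actions have $u\le1/4$. By induction on time, $0\le q(j,\texttt{STEP})\le v(j)\le1$, and the target of any other action is at most its nominal level.

The Bellman operator does not increase the function $\gamma^{h}$. Hence $V^*\le\gamma^h$ and $Q^*(j,\texttt{SKIP})\le\gamma^{h(j)}/4$. Always stepping earns more than $3\gamma^{h(j)}/4$. Therefore

$$\text{a policy that skips at a cell of height at most }H\text{ has loss above }\gamma^H/2\ge\varepsilon.\tag{4}$$

### 3.1 Decaying Learning Rates: Every Logarithmic Strategy Is Slow

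**Theorem 1.** *Fix $C\ge1$, $\omega\in(0,1]$ and an integer $w\ge1$. There is $z_0=z_0(C,\omega,w)$ with the following property. Let $n\ge H\ge3$, $S=wn$, $K\ge1$ and $z$ satisfy*

$$\gamma^{n-1}\le\frac1{128S^2},\qquad z\ge\max\{z_0,\,128KS^2\}.$$

*Then there is a communicating Mon-MDP with $S$ states, two actions and $1/p\le z^{O_{C,w}(1)}$ on which the following holds for every exploration strategy and all learning rates with $1/N\le\alpha\le\min\{1,KN^{-\omega}\}$. Outside an event of probability at most $(2w+3)/z$, every $(C,z)$-logarithmic run has*

$$T_\varepsilon\ge\mathrm{tow}\!\left(\left\lceil\frac{w}{w+1}H\right\rceil\right).$$

*Moreover, the greedy policy has loss above $\varepsilon$ at every time up to this bound at which $m_t\ge1$. For $w=1$ the transitions are deterministic.*

The strategy may know the Mon-MDP. The admissible rates include $N^{-\omega}$ and $K/(K-1+N)$. For example, $\gamma=0.99$, $\varepsilon=0.1$, $w=1$ and 2,000 states give a tower of height 80.

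*Proof.* **The environment.** The cells are $1,\dots,S$, with $h(j)=\lceil j/w\rceil$. Put

$$d=w+1,\qquad\zeta=\frac1{16S},\qquad\xi=\frac1{128S^2},\qquad u_j=4j\zeta\le\frac14 .$$

- From a cell $j>d$, $\texttt{STEP}$ leads to $j-w$ and $\texttt{SKIP}$ leads to $j-d$.
- From a cell $j\le d$, both actions *restart* at a uniformly random cell of height $n$. Here $\texttt{STEP}$ collects coin $j$, with nominal level $1-j\xi$.
- At every cell $j$, $\texttt{SKIP}$ has nominal level $u_j$.

The discount factor $\gamma^{1+h'-h(j)}$ in (3) lies in $[1,2]$ for a skip from $j>d$, and is at most $\xi$ for a restart. The coins are the $d$ largest rewards and are distinct. The monitor can therefore show coin $j$ with its own probability $p_j$.

**The timetable.** Let $J=4C^3$, $c=\omega/(2C+2)$ and $\lambda_1=z$. Define

$$\mu_k=\lambda_k^{(C+2)J}\quad(k\le d),\qquad\lambda_{k+1}=\mu_k^2\quad(k<d),$$

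$$\lambda_k=e^{c\lambda_{k-d}},\qquad\mu_k=e^{2J\mu_{k-d}}\qquad(k>d).$$

Set $p_k=\lambda_k^{-C-1}$ for $k\le d$. For large $z_0$ and all $k$,

$$z\le\lambda_k\le\mu_k\qquad\text{and}\qquad\mu_k^2\le\lambda_{k+1}.\tag{5}$$

Only the last inequality needs checking. For $k=d$ it compares a fixed power of $z$ with $e^{cz}$. For $k>d$ it follows by induction from $4J\mu_{k-d}\le c\mu_{k-d}^2\le c\lambda_{k-d+1}$.

Draw the restarts, and the monitor's decisions for each coin, in advance as independent sequences. We assume two events.

- **(E1)** Each coin $k$ is first shown on an execution whose index lies in $(\lambda_k^C,\lambda_k^{C+2}]$.
- **(E2)** For every $R\ge z$, each cell of height $n$ receives at least $R/(2w)$ of the first $R$ restarts.

The index in (E1) is geometric with mean $\lambda_k^{C+1}$, so (E1) fails with probability at most $2d/z$. By Chernoff's bound, (E2) fails with probability at most $\sum_{R\ge z}we^{-R/(8w)}\le1/z$. The rest of the proof is deterministic.

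We use three terms:

- cell $j$ is *dark* if $q(j,\texttt{STEP})\le u_j-2\zeta$;
- cell $j$ is *lit* if $q(j,\texttt{STEP})\ge1-(j+2)\xi$;
- skip $j$ is *on* if $q(j,\texttt{SKIP})\ge u_j-\zeta$.

A dark cell has $v(j)\le u_j$. If its skip is also on, then $\texttt{SKIP}$ is its only greedy action. We prove two statements by induction on $k$.

- **(Dark$_k$)**, for $k\le S$: cell $k$ is dark whenever $\log t\le\lambda_k$.
- **(Lit$_k$)**, for $k\le S-d$: cell $k$ is lit and skip $k+d$ is on whenever $\log t\ge\mu_k$.

**Claim.** *Let $k\le S-d$ and $B\ge z$. Suppose that cell $k$ is dark through time $t_0$, that $N_{t_0}(k,\texttt{STEP})\le B$, and that all targets of $(k,\texttt{STEP})$ from $t_0$ on are at least $1-(k+1)\xi$. Then cell $k$ is lit and skip $k+d$ is on whenever $\log t\ge B^J$.*

Let $\sigma$ be the first time at which the count of $(k,\texttt{STEP})$ is at least $B^2$. By (2) and $1/B\le\xi$, cell $k$ is lit from $\sigma$ on. Before $\sigma$ we have $m_t<B^2$, so $\log t<B^{2C}$ by (L2). By (L1), at most $X=B^{2C^2}$ steps before $\sigma$ are exploratory.

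We next bound the count of $(k+d,\texttt{SKIP})$ at time $\sigma$. Suppose this pair is executed in a greedy step. Its level is then nonnegative, and is a convex combination of earlier targets because the first learning rate is 1. By (3), $v(k)\ge3/4$ at some earlier time, and hence $q(k,\texttt{STEP})\ge3/4$ at that time. That time is after $t_0$, so the inequality persists. The next step is therefore either exploratory or $(k,\texttt{STEP})$. Consequently

$$N_\sigma(k+d,\texttt{SKIP})\le2X+B^2+2\le BX.$$

From $\sigma$ on, the targets of this skip are at least $u_{k+d}-2(k+2)\xi\ge u_{k+d}-\zeta/2$. Its level at $\sigma$ is at least $-2$. When $\log t\ge B^J$, (L2) gives $m_t\ge B^{4C^2}\ge B^2X$. Then $t\ge\sigma$, and by (2) the level is at least $u_{k+d}-\zeta/2-3/B\ge u_{k+d}-\zeta$. This proves the claim.

**Base cases $k\le d$.** Skip $k$ is on from its first execution, since its targets are at least $u_k-\xi$. Until coin $k$ is shown, the targets of $(k,\texttt{STEP})$ are at most $\xi$. So the cell is dark and every execution of this pair is exploratory. Now (E1) and (L1) give (Dark$_k$). For (Lit$_k$), apply the claim with $B=\lambda_k^{C+2}$ at the step $t_0$ that first shows the coin.

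**(Dark$_k$) for $k>d$.** Write $x=\lambda_{k-d}$ and consider the times with $\log t\le x$. Cells $k-d,\dots,k-1$ are dark by the induction hypothesis. By induction on $j$, so is every cell $j\ge k$, because its $\texttt{STEP}$ has targets $v(j-w)\le u_j-4\zeta$. All skips from cells $j\ge k$ therefore have negative targets, and greedy steps at those cells use $\texttt{STEP}$.

A lap from one restart to the next has at most $n$ steps. It executes $(k,\texttt{STEP})$ if it starts at the top cell congruent to $k$ modulo $w$ and contains no exploratory step. By (E2) and (L1), the number of executions up to time $e^x$ is at least

$$\frac{e^x/n-2}{2w}-x^C\ge e^{x/2}.$$

*Every later update of this pair thus has learning rate at most $Ke^{-\omega x/2}=K\lambda_k^{-C-1}$.*

While $\log t\le\lambda_{k-w}$, the pair's targets, and hence its level, are at most $u_k-4\zeta$. Afterwards skip $k$ is on, because $\lambda_{k-w}\ge\mu_{k-d}$ by (5). As long as cell $k$ stays dark, the pair is then executed only in exploratory steps. At most $\lambda_k^C$ of these have $\log t\le\lambda_k$. Together they raise the level by at most $K/\lambda_k\le\zeta$, so the cell stays dark.

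**(Lit$_k$) for $k>d$.** Let $t_0$ be the first time with $\log t\ge\mu_{k-w}$. By (5), $\log t_0\le\lambda_k$, so cell $k$ is dark through $t_0$. From $t_0$ on, cell $k-w$ is lit, so the targets of $(k,\texttt{STEP})$ are at least $1-(k+1)\xi$.

Between times $e^{\mu_{k-d}}$ and $t_0$, skip $k$ is on and every execution of $(k,\texttt{STEP})$ is exploratory. Hence

$$N_{t_0}(k,\texttt{STEP})\le e^{\mu_{k-d}}+\lambda_k^C\le e^{2\mu_{k-d}}=:B.$$

Since $B^J=\mu_k$, the claim completes the induction.

**Conclusion.** Let $k=wH$, and take any $t$ with $m_t\ge1$ and $\log t\le\lambda_k$. Let $j\le k$ be least with $\log t\le\lambda_j$. Cell $j$ is dark. Its skip is on, either because $j\le d$ or because $\log t>\lambda_{j-1}\ge\mu_{j-d}$. By (4), the greedy policy has loss above $\varepsilon$. By (L1), the time $t=\lfloor e^{\lambda_k}\rfloor$ has $m_t\ge1$, so it is one such time.

Finally, for $j>d$ the numbers $y_j=c\lambda_j/2\ge1$ satisfy $y_j=(c/2)e^{2y_{j-d}}\ge e^{y_{j-d}}$ when $z_0$ is large. Thus $\lfloor e^{\lambda_k}\rfloor\ge e^{y_k}\ge\mathrm{tow}(\lceil k/d\rceil)$. ∎

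**Corollary 1.** *Fix $\gamma,\bar\beta,w$, $\omega\in(0,1]$ and $\delta,\epsilon_0\in(0,1)$. Run Algorithm 1 with $g(m)=e^{\bar\beta m}$ and $\alpha=N^{-\omega}$, and let $\rho$ be $\epsilon_0$-greedy over arbitrarily learned successor functions. For every small $\varepsilon$ there is a Mon-MDP with two actions, $O(H)$ states and $1/p\le\mathrm{poly}(H)$ on which $T_\varepsilon\ge\mathrm{tow}(\lceil wH/(w+1)\rceil)$ with probability at least $1-\delta$.*

*Proof.* Take $n=2H$. By Lemma 1 and Theorem 1, it suffices to show that $D=O(n)$.

For a goal at cell $j$, let $j^*=j$ if $j>d$, and $j^*=j+d$ otherwise. With probability $1/w$, a lap starts at a cell congruent to $j^*$ modulo $w$. If it starts at most $w^2+w$ above $j^*$, then at most $w+1$ uses of $\texttt{STEP}$ reach $j^*$. Otherwise the lap must visit a cell between $w^2$ and $w^2+w$ above $j^*$, and each such distance is a sum of at most $w+1$ terms equal to $w$ or $w+1$. At most two more actions execute the goal. So each lap succeeds with probability at least $(\epsilon_0/2)^{w+3}/w$. ∎

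### 3.2 Learning Rate 1: The Counts Alone Suffice

Most deterministic benchmarks of [1] use $\alpha=1$, so a single visit would correct a stale value. We now show that the least-visited rule can withhold that visit. We let $\rho$ follow shortest paths, as any policy greedy for the optimal successor functions does in a deterministic MDP.

**Theorem 2.** *Fix $\gamma$. Run Algorithm 1 with $\alpha=1$, any shortest-path $\rho$, and lexicographic tie-breaking between goals. For every small $\varepsilon$, each of the following holds on an instance with deterministic transitions, $2H$ states, $2H+2$ actions and diameter 2.*

*(a) If $g(m)=e^{\bar\beta m}$ with $\bar\beta$ fixed, then $T_\varepsilon\ge\mathrm{tow}(H-O(\log H))$, with all rewards observable.*

*(b) If $g(m)=m^{1/\theta}$ with $\theta\in(0,1)$ fixed, then $T_\varepsilon\ge2^{\kappa^{H-2}}$ with probability at least $1-\delta$, where $\kappa=(1+1/\theta)/2>1$. One reward is randomly hidden, with $1/p\le\mathrm{poly}(H)/\delta$.*

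*Proof.* **The environment.** The cells are $1,\dots,n$, with $n=2H$ and $h(j)=j$. Put $\zeta=1/(8n)$ and $u_j=2j\zeta$. Cell $n$ is the *hub*. A *gate* $b\in\{2,\dots,H\}$ is chosen later, and the cells below it are the *lower cells*. For small $\varepsilon$ we have $\gamma^{n-b}\le\zeta$.

- $\texttt{STEP}$ leads from $j\ge2$ to $j-1$. From cell 1 it collects the coin and leads to the hub. Its nominal level is 1.
- $\texttt{SKIP}$ leads from $j$ to $j-1$ if $b<j<n$, and otherwise to the hub. Its nominal level is $u_j$ if $b\le j<n$, and otherwise $-1$.
- $\texttt{GO}_i$, for $1\le i\le n$, leads from the hub to $i$ and from any other cell to the hub. Its nominal level is $-1$.

Label the cells so that their order is $n,b-1,\dots,1,b,\dots,n-1$. Order the actions as $\texttt{STEP},\texttt{SKIP},\texttt{GO}_1,\dots,\texttt{GO}_n$.

**Rounds.** A pair of nominal level $-1$ is never greedy after its first execution. The self-loop $(n,\texttt{GO}_n)$ is also on no shortest path, so it is executed only as a goal. The run therefore alternates between *rounds* of $\rho$-steps and possibly empty stretches of exploitation.

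Round $m=0,1,\dots$ lifts the least count from $m$ to $m+1$ and takes its goals in increasing order. It has at most $3n(n+2)$ steps. For $m\ge1$ it starts after time $g(m)$.

We check which moves $\rho$ can make on the way to a goal. Each round begins with the goals at the hub, the last of which is the self-loop. When a later goal at cell $j$ is issued, the agent is at the hub or at the cell $i$ just below the previous goal's cell. If $i<j$, the shortest path goes through the hub. If $i>j$, the order has moved downward, so both are lower cells. Two facts follow.

- **(R1)** The pair $(b,\texttt{STEP})$, and the pairs $(j,\texttt{STEP})$ and $(j,\texttt{SKIP})$ with $b<j<n$, are executed only as goals or during exploitation.
- **(R2)** Within a round, the uses of $\texttt{STEP}$ at cells $2,\dots,b-1$ occur in nonincreasing order of the cell.

**Phases.** In this proof, cell $j$ is *lit* if $q(j,\texttt{STEP})\ge1-\zeta$. By (3), the lit cells form an initial segment and stay lit, and an unlit lower cell has $v(j)\le\zeta$. For $b\le k<n$, say that the table is in *phase $k$* if:

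1. $q(k,\texttt{STEP})\le u_{k-1}$ and $q(k,\texttt{SKIP})\ge u_k-\zeta$;
2. $q(j,\texttt{STEP})\le u_k$ and $q(j,\texttt{SKIP})<0$ for all $j>k$;
3. cell $k-1$ is lit, if $k>b$.

In phase $k$, the greedy policy skips at $k$ and steps everywhere else. By (3), every update preserves phase $k$, except an update of $(k,\texttt{STEP})$ while cell $k-1$ is lit. By (R1), such an update happens only when that pair is the goal.

Let $M_k$ be the round in which cell $k$ becomes lit. Suppose for now that, for some integer $M\ge1$,

$$M_b\ge M\qquad\text{and}\qquad g(m)\ge16n^2m\quad\text{for all }m\ge M.\tag{6}$$

Then phase $b$ holds from the end of round 0 to the start of round $M_b$.

We show by induction that round $M_k$ turns phase $k$ into phase $k+1$, for $k\le n-2$. In phases up to $k$, any $n$ consecutive exploitation steps include $(k+1,\texttt{STEP})$. At most $M_k$ stretches precede round $M_k$. So the count of this pair at the start of that round is at least

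$$\frac{g(M_k)-1-3n(n+2)M_k}{n}-M_k\ \ge\ \frac{g(M_k)}{2n}\ >\ M_k.$$

The pair is therefore not a goal in this round, and its level remains at most $u_k$.

In contrast, $(k+1,\texttt{SKIP})$ has been executed only as a goal, so its count is $M_k$. It becomes the goal later in the same round, after cell $k$ has been lit, and gets level at least $u_{k+1}-\zeta$. This establishes phase $k+1$.

By (R1), $(k+1,\texttt{STEP})$ is next executed in the round whose index equals its count. Together with (4), this gives

$$M_{k+1}\ge\frac{g(M_k)}{2n},\qquad T_\varepsilon\ge g(M_H).\tag{7}$$

**Part (a).** Choose $M=O(\log n)$ such that, for all $m\ge M$,

$$e^{\bar\beta m}\ge16n^2m,\qquad e^{\bar\beta m/2}\ge\max\{e,\,4n/\bar\beta\}.$$

Let $b=2M+3$, which is at most $H$ for small $\varepsilon$. Let $F$ be the highest lit lower cell, or 1 if there is none. By (R2), a round increases $F$ by at most one. So does a stretch in phase $b$, which makes at most one descending pass through the lower cells. Thus $F\le2m+2$ during round $m\le M_b$. Lighting the gate requires $F=b-1$, so (6) holds.

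By (7), the numbers $y_k=\bar\beta M_k/2\ge1$ satisfy $y_{k+1}\ge e^{y_k}$. Hence $T_\varepsilon\ge\mathrm{tow}(H-b+1)$.

**Part (b).** Let $b=2$ and $M=\lceil(16n^2)^{1/(\kappa-1)}\rceil$, so that $g(m)\ge16n^2m^\kappa$ for $m\ge M$. The coin is the unique largest reward. Let the monitor show it with probability $p=\delta/(7n^2M)$.

While the coin is unseen, it is collected at most $3n(n+2)+1\le7n^2$ times in a round and the stretch that follows. So with probability at least $1-\delta$ it is not shown before round $M$, and (6) holds. Then (7) gives $M_{k+1}\ge M_k^\kappa$, with $M_2\ge2$. ∎

## 4 The Height Is Optimal

**Theorem 3.** *Suppose that $\alpha=N^{-\omega}$ with $\omega\in(0,1]$, or that transitions are deterministic and $1/N\le\alpha\le1$. Let $C\ge1$ and $z\ge3$. In any Mon-MDP of Section 2, outside an event of probability at most $\delta$, every $(C,z)$-logarithmic run has*

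$$\log^*T_\varepsilon\le H+\log^*\!\Big(z+\frac{|\mathcal S||\mathcal A|}{p\,\varepsilon\,\delta}\Big)+O_{\gamma,C,\omega}(1).$$

*Proof.* **Removing the noise.** Let $s_i'$ be the successor drawn at the $i$-th update of a given pair. Put

$$W_i=\gamma\big(V^*(s'_i)-\mathbb E V^*(s'_i)\big),\qquad\overline W_0=0,\qquad\overline W_N=(1-\alpha)\overline W_{N-1}+\alpha W_N.$$

These vanish under deterministic transitions. For $\alpha=N^{-\omega}$, the weights of $W_1,\dots,W_N$ in $\overline W_N$ sum to 1. They are nondecreasing because $(i+1)^\omega-1\le i^\omega$, so their squares sum to at most $N^{-\omega}$.

Let $\eta=\varepsilon(1-\gamma)^2/4$. Hoeffding's inequality gives

$$\Pr\big[|\overline W_N|>\eta\big]\le2\exp\big(-\eta^2(1-\gamma)^2N^\omega/8\big).$$

Hence there is $N_0$, polynomial in $1/\varepsilon$, $1/(1-\gamma)$, $1/p$ and $\log(|\mathcal S||\mathcal A|/\delta)$, such that the following holds with probability at least $1-\delta$. Whenever $m_t\ge N_0$, every reward has been shown and $|\overline W_{N_t}|\le\eta$ at every pair.

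At such times, let $\Delta_t=\widehat Q_t-Q^*-\overline W_{N_t}$. An update moves an entry of $\Delta_t$ toward $\gamma(\max_a\widehat Q_t(s',a)-V^*(s'))$, whose absolute value is at most $\gamma(\|\Delta_t\|_\infty+\eta)$. Define

$$e_t(s,a)=\Big(|\Delta_t(s,a)|-\frac{\gamma\eta}{1-\gamma}\Big)_+,\qquad E_t=\max_{s,a}e_t(s,a)\le\frac6{1-\gamma}.$$

The updated entry then satisfies

$$e_{t+1}(s,a)\le(1-\alpha)\,e_t(s,a)+\alpha\gamma E_t,\tag{8}$$

so $E_t$ is nonincreasing. A policy greedy for $\widehat Q$ has loss at most $2\|\widehat Q-Q^*\|_\infty/(1-\gamma)$ [19]. Since $\|\widehat Q_t-Q^*\|_\infty\le E_t+\eta/(1-\gamma)$, we have $T_\varepsilon<t$ as soon as

$$E_t\le\varepsilon(1-\gamma)/4.\tag{9}$$

**One contraction per exponential.** Let $t_0=\lceil\exp(\max\{z,N_0\}^C)\rceil$ and $t_{i+1}=\lceil\exp(t_i^{2C})\rceil$. By (L2), $m_{t_0}\ge N_0$. Every count is below $t_i$ at time $t_i$, and at least $t_i^2$ at time $t_{i+1}$.

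By (2) and (8), $E_{t_{i+1}}\le(\gamma+1/t_i)E_{t_i}$. Since $\prod_i(1+2/t_i)\le2$, we get $E_{t_k}\le12\gamma^k/(1-\gamma)$. So (9) holds at $t_k$ for some $k=H+O_\gamma(1)$.

Finally, $t_{i+1}^{3C}\le\exp(t_i^{3C})$, which gives $\log^*t_k\le k+\log^*(t_0^{3C})$. ∎

When $z$, $|\mathcal S||\mathcal A|$ and $1/p$ are polynomial in $H$ and the other parameters are fixed, this bound is $H+\log^*H+O(1)$. The height in Theorem 2(a) is therefore exact up to an additive $O(\log H)$. The height in Corollary 1 is asymptotically exact up to the factor $w/(w+1)$, which can be made arbitrarily close to 1.

### 4.1 Removing the Tower: Count Only Goal Visits

Both lower bounds arise because exploitation inflates the counts. Consider the *goal-only* variant of Algorithm 1, in which $N$ and $\widehat Q$ are updated only when a $\rho$-step executes the current goal.

**Theorem 4.** *Let $\rho$ have goal-relative diameter at most $D$. Let $\alpha=N^{-\omega}$ with $\omega\in(0,1)$ fixed, or let $\omega=0$ if transitions are deterministic. There is $m^*$, polynomial in $1/\varepsilon$, $1/(1-\gamma)$, $1/p$ and $\log(|\mathcal S||\mathcal A|/\delta)$, such that with probability at least $1-2\delta$ the goal-only variant has*

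$$T_\varepsilon\le g(m^*)+|\mathcal S||\mathcal A|Dm^*/\delta.$$

*For $g(m)=e^{\bar\beta m}$, the expected number of $\rho$-steps up to time $t$ is at most $|\mathcal S||\mathcal A|D(\log t/\bar\beta+1)$, which is the bound of [1].*

*Proof.* Round $m$ now updates each pair exactly once, at rate $(m+1)^{-\omega}$, and lasts at most $|\mathcal S||\mathcal A|D$ steps in expectation. For $m\ge1$ it starts after time $g(m)$. This proves the second statement.

On the event used in Theorem 3, inequality (8) shows that round $m\ge N_0$ multiplies $E_t$ by at most $1-(1-\gamma)(m+1)^{-\omega}$. Put

$$\Lambda=\frac1{1-\gamma}\log\frac{24}{\varepsilon(1-\gamma)^2},\qquad m^*=\Big\lceil\max\big\{2N_0,\,(2\Lambda)^{1/(1-\omega)}\big\}\Big\rceil.$$

Then $\sum_{N_0<i\le m^*}i^{-\omega}\ge\Lambda$, so (9) holds after $m^*$ rounds. At most $g(m^*)$ exploitation steps occur before then. By Markov's inequality, the rounds themselves take at most $|\mathcal S||\mathcal A|Dm^*/\delta$ steps with probability at least $1-\delta$. ∎

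The time is singly exponential for the logarithmic threshold and polynomial for the threshold $t^\theta$.

## 5 Discussion

We asked how far the convergence guarantee of [1] can be made quantitative. For the learning rates studied here, the worst-case time is a tower with one exponential for each sweep that value iteration would need. In particular, no tower of fixed height bounds it in terms of the problem parameters.

**Implications.** Better navigation does not solve the problem, since Theorem 2 already uses shortest paths. With decaying rates, no other choice of goals solves it either, as long as (L1) and (L2) hold. The cause is that a large count is treated as evidence of an accurate value, although the target of that value may have changed since the visits were made. Our results are consistent with the experiments of [1], where the exploitation threshold was never reached.

**Limitations and Future Work.** First, the instances grow as $\varepsilon$ shrinks, so we do not obtain an asymptotic rate on one fixed MDP. Second, the polynomial bound on $1/p$ in Theorem 1 has a large degree that grows with $w$, and Theorem 2 uses a particular labeling of states and actions. Third, the lower bounds do not cover optimistic initialization, experience replay, constant rates below 1, or rate 1 with persistent noise in $\rho$. Fourth, the upper bounds assume deterministic rewards, and we do not claim that Theorem 2(b) is tight. Finally, the goal-only variant discards most of its data. It would be useful to know how much exploitation data can be kept without bringing the tower back.
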